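\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\R^{3\times3}_{\mathrm{Sym}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Flift}{\mathcal{F}_{\mathrm{lift}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bfseries A characterization of the universal activations for symmetric polyconvex neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
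\maketitle

\begin{abstract}
Symmetric polyconvex neural networks (SPCNNs) are constitutive models for small-strain elasticity whose output is symmetric polyconvex for every convex, non-decreasing activation. Gammer proved that in three dimensions they are universal when the activation is the pairwise maximum.
We determine all activations for which this theorem holds, for any number of arguments and without smoothness or growth assumptions. The criterion is that an explicit index $\rho$, defined by second differences of the activation, is infinite. If it is finite, the worst-case error of arbitrarily large networks is of order $1/\rho$, up to a logarithm.
For a class of activations containing the maximum and LogSumExp, we further show that $\mathcal O(\tau^{-3})$ nonzero parameters give accuracy $\tau$. For piecewise affine activations this is optimal up to a logarithm, whatever the depth and the magnitude of the weights.
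Examples show that an arbitrarily small admixture of the maximum to the mean is universal, that $\ell^q$-pooling is not universal for any finite $q$, and that in a family of $C^1$-activations universality is lost exactly at the exponent $4/3$.
\end{abstract}

\section{Introduction}

Existence theory in elasticity rests on convexity properties of the stored energy. At small strains, the counterpart of Ball's polyconvexity \cite{Ball} is symmetric polyconvexity. In three dimensions it means that the energy is a convex function of the strain and its cofactor which is non-increasing in the cofactor \cite{BKS}.

Gammer \cite{Gammer} turned this description into a network architecture, the SPCNN. Its definition allows any convex, non-decreasing activation acting on groups of neurons, but the choice matters. The main theorem of that paper \cite[Thm.~3.11]{Gammer} states that SPCNNs with the pairwise maximum approximate every symmetric polyconvex energy uniformly on compact sets, and the same follows for LogSumExp. Networks with ReLU, in contrast, are constrained by an order inequality, namely supermodularity. This leaves open which activations are universal, how large the error is for the others, and how many parameters are needed.

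Here, we answer these questions in terms of an index $\rho(g)\in[1,\infty]$ that measures how far an activation $g$ is from being supermodular. Our main result, Theorem~\ref{thm:main}, states that
\[
\text{SPCNNs with activation $g$ are universal}\quad\Longleftrightarrow\quad\rho(g)=\infty .
\]
The theorem also covers networks that combine several activations. For finite index, it locates the worst-case error $E$ over normalized energies, with no restriction on depth or width:
\[
\frac{2^{-14}}{\rho}\le E\le C\,\frac{\log(2\rho)}{\rho}.
\]
Supermodularity is the only obstruction for piecewise affine activations, but not in general. For instance, $\|(x_1,x_2)_+\|_q$ is not supermodular for $1<q<\infty$, and it is not universal.

We also make the theorem of \cite{Gammer} quantitative. The covering argument used there leads to networks of size $\mathcal O(\tau^{-12})$ for accuracy $\tau$. Theorem~\ref{thm:size} gives size $\mathcal O(\tau^{-3})$ for the maximum and many other activations, and a lower bound of order $\tau^{-3}/\log(1/\tau)$ for all piecewise affine ones. The characterization of universality is exact. In each of the two quantitative statements, we leave one logarithmic factor open.

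Section~2 fixes the setting and discusses earlier work. Section~3 introduces the index and proves the two theorems. Section~4 treats derivatives of the energy and scalar activations in two dimensions. Section~5 applies the criterion to concrete activations.

\section{Preliminaries}

We equip $\Sym$ with the Frobenius product $\varepsilon:\xi$ and its norm $|\cdot|$. The closed unit ball is denoted by $\B$, and $T(\varepsilon):=(\varepsilon,\cof\varepsilon)$. Note that $|\cof\varepsilon|\le|\varepsilon|^2$. For vectors, inequalities, positive parts and products $\zeta v$ are taken componentwise, $p\cdot v$ is the scalar product, and $\one=(1,\dots,1)$. The constants $c,C>0$ may change from line to line.

\subsection{Symmetric polyconvexity and supporting functions}

A function $F\colon\Sym\to\R$ is symmetric polyconvex if $A\mapsto F(\frac12(A+A^T))$ is polyconvex on $\R^{3\times3}$. We use this property through the following result.

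\begin{Theorem}[\cite{BKS}]\label{thm:BKS}
$F$ is symmetric polyconvex if and only if $F=G\circ T$ for a convex $G\colon\Sym\times\Sym\to\R$ all of whose subgradients in the second variable are negative semidefinite.
\end{Theorem}

We call $L(\xi,\eta)=\alpha:\xi+\beta:\eta+c$ \emph{admissible} if $\beta$ is negative semidefinite, and we put $\|L\|=|\alpha|+|\beta|+|c|$.

\begin{Definition}
The class $\cK$ consists of the symmetric polyconvex $F$ with the following property: for each $\varepsilon\in\B$ there is an admissible $L_\varepsilon$ with $\|L_\varepsilon\|\le1$ such that $f_\varepsilon:=L_\varepsilon\circ T$ satisfies $f_\varepsilon\le F$ and $f_\varepsilon(\varepsilon)=F(\varepsilon)$.
\end{Definition}

This is only a normalization. The subgradients of $G$ are locally bounded, so for every symmetric polyconvex $F$ and every $R>0$, a positive multiple of $F(R\,\cdot)$ lies in $\cK$. For $F\in\cK$ we have $|F|\le1$ and $|f_\varepsilon|\le1$ on $\B$.

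The next lemma adapts the argument of Dudley \cite{Dudley} and Bronshtein--Ivanov \cite{BI} for convex bodies. It allows us to work in six dimensions rather than twelve.

\begin{Lemma}\label{lem:support}
For $F\in\cK$ there is a map $y\colon\B\to\Sym$ with $|y|\le5$ and
\[
0\le F(\varepsilon')-f_\varepsilon(\varepsilon')\le|y(\varepsilon')-y(\varepsilon)|^2\qquad\text{for all }\varepsilon,\varepsilon'\in\B.
\]
In particular, for $0<\tau\le1$, a maximum of at most $C\tau^{-3}$ of the functions $f_\varepsilon$ is within $\tau$ of $F$ on $\B$, where $C$ is absolute.
\end{Lemma}

\begin{proof}
Each $f_\varepsilon$ is a polynomial of degree at most two whose quadratic part is bounded in modulus by $|\cdot|^2$. Put $S(\varepsilon)=\nabla f_\varepsilon(\varepsilon)$, so that $|S|\le2$, and $y(\varepsilon)=S(\varepsilon)+3\varepsilon$. With $h=\varepsilon'-\varepsilon$, Taylor's formula gives
\begin{align*}
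\bigl(F(\varepsilon')-f_\varepsilon(\varepsilon')\bigr)+\bigl(F(\varepsilon)-f_{\varepsilon'}(\varepsilon)\bigr)
&\le(S(\varepsilon')-S(\varepsilon)):h+2|h|^2\\
&=(y(\varepsilon')-y(\varepsilon)):h-|h|^2 .
\end{align*}
Both brackets on the left are nonnegative, and the right side is at most $|y(\varepsilon')-y(\varepsilon)|^2$. For the last claim, choose a $\sqrt\tau$-net in $y(\B)$.
\end{proof}

\subsection{Overview of the literature on universal activations}

For networks without sign constraints, Leshno, Lin, Pinkus and Schocken \cite{LLPS} showed that a continuous activation is universal exactly if it is not a polynomial. Their argument subtracts neurons from one another, which is forbidden in the input-convex networks (ICNNs) of \cite{Amos}. For ICNNs, the results known to us give sufficient conditions. They cover ReLU \cite{Chen} and activations that converge to ReLU after rescaling \cite{Huang,ParkKim}. The paper \cite{ParkKim} also contains rates for $C^{1,1}$ convex and semiconvex targets. Universality theorems for polyconvex energies at finite strain, for specific architectures, are proved in \cite{Geuken,Schneider}.

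Monotonicity changes the picture. Bakaev et al.\ \cite{Bakaev} proved that ReLU networks with nonnegative weights have order-preserving gradients and therefore cannot approximate the maximum of two numbers. The same obstruction appears as a four-point inequality in \cite[Lemma~3.1]{Gammer}, where it is applied to the convex representers $G$. These two results and \cite[Thm.~3.11]{Gammer} are the closest to ours. In our terminology, they concern one activation of index $1$ and one of index $\infty$.

\subsection{SPCNNs with general activations}

An \emph{activation} is a non-constant, convex, non-decreasing function $g\colon\R^m\to\R$ with $m\ge1$. Its subgradients are nonnegative vectors. Throughout, $\cG$ is a nonempty set of activations, possibly with different $m$.

\begin{Definition}[cf.~\cite{Gammer}]
An SPCNN with activations in $\cG$ and depth $k$ is given by
\[
z_0=0,\qquad z_{i+1}=g_i\bigl(W_iz_i+L_i(\xi,\eta)\bigr)\quad(0\le i<k),\qquad \Flift=W_kz_k+L_k .
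\]
The matrices $W_i$ have nonnegative entries, the components of the $L_i$ are admissible, and $g_i\in\cG$ acts on consecutive groups of components. The \emph{output} is the scalar function $\cF=\Flift\circ T$. The \emph{size} is the number of nonzero scalar parameters.
\end{Definition}

Every output is symmetric polyconvex by Theorem~\ref{thm:BKS}. We use a linear last layer, as in the experiments of \cite{Gammer}. Networks ending with an activation are a special case. For the maximum, the two conventions agree because $\max\{t,t\}=t$.

We call $\cG$ \emph{universal} if every symmetric polyconvex $F$ is a uniform limit of outputs on every compact set, and we define
\[
E(\cG):=\sup_{F\in\cK}\ \inf_{\cF}\ \max_{\B}|F-\cF| ,
\]
where the infimum runs over networks of all sizes. The set of outputs is invariant under $\cF\mapsto\lambda\cF(R\,\cdot)$ for $\lambda,R>0$. Hence $\cG$ is universal if and only if $E(\cG)=0$.

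\section{Universal activations}

We write $\Delta_hg(x)=g(x+h)-2g(x)+g(x-h)$. For convex $g$, this is a nonnegative, even and convex function of $h$.

\begin{Definition}[Index]
Let $r\ge1$. An activation $g\colon\R^m\to\R$ satisfies $(O_r)$ if
\begin{equation}\tag{$O_r$}
\Delta_{\zeta v}\,g(x)\le\Delta_vg(x)+r\sum_{i=1}^mp_iv_i\zeta_i^2
\end{equation}
for all $x\in\R^m$, $p\in\partial g(x)$, $v\in[0,\infty)^m$ and $\zeta\in[-\frac1r,\frac1r]^m$. The \emph{index} $\rho(g)$ is the infimum of these $r$, with $\inf\emptyset=\infty$. We set $\rho(\cG)=\sup_{g\in\cG}\rho(g)$.
\end{Definition}

The condition becomes weaker as $r$ grows. Recall that $g$ is supermodular if $g(x)+g(x')\le g(x\vee x')+g(x\wedge x')$, with componentwise maximum and minimum. In that case $\Delta_{\zeta v}g\le\Delta_vg$ for $\zeta\in\{-1,1\}^m$, and by convexity for $\zeta\in[-1,1]^m$. Supermodular activations, and in particular all scalar ones, thus have index $1$. For $g=\max$, $x=0$, $v=(1,1)$ and $\zeta=(\frac1r,-\frac1r)$, the condition reads $2/r\le1/r$. Hence $\rho(\max)=\infty$.

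\subsection{An obstruction for activations of finite index}

We need an inequality that passes through any number of layers with no loss in its constants. Fix $r\ge1$ and $\theta=1/(16r)$. For convex non-decreasing $u\colon\R^2\to\R$, put
\begin{gather*}
a(u)=\tfrac12\bigl(u(1,1)+u(-1,-1)\bigr),\qquad\ell(u)=\tfrac12\bigl(u(1,1)-u(-1,-1)\bigr),\\
b_\pm(u)=\bigl(u(\pm\theta,\mp\theta)-a(u)+\theta\ell(u)\bigr)_+ .
\end{gather*}

\begin{Lemma}\label{lem:invariant}
Let $\mathcal C_r$ be the set of convex non-decreasing $u\colon\R^2\to\R$ with
\begin{equation}\label{eq:inv}
\sqrt{b_+(u)^2+b_-(u)^2}\le2\theta\,\ell(u).
\end{equation}
\begin{enumerate}
\item[(i)] $\mathcal C_r$ is a convex cone containing the non-decreasing affine functions.
\item[(ii)] If $g$ satisfies $(O_r)$ and $u_1,\dots,u_m\in\mathcal C_r$, then $g(u_1,\dots,u_m)\in\mathcal C_r$.
\item[(iii)] Every $u\in\mathcal C_r$ differs from $\max\{s,t\}$ by at least $1/(64r)$ at some point $(s,t)\in[-1,1]^2$.
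\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The maps $b_\pm$ are nonnegative and sublinear, and $\ell$ is linear. For $u=\alpha s+\beta t+c$ with $\alpha,\beta\ge0$, inequality \eqref{eq:inv} says that $\sqrt{\alpha^2+\beta^2}\le\alpha+\beta$.

(ii) The function $f=g(u_1,\dots,u_m)$ is convex and non-decreasing. Let $x_i=a(u_i)$ and $v_i=\ell(u_i)$, and choose $p\in\partial g(x)$. Put $P=p\cdot v$, and write $p_iv_i=P\mu_i$ with a probability vector $\mu$. The function $R(h)=g(x+h)-g(x)-p\cdot h$ is convex and nonnegative, with $R(0)=0$. Let $d=R(v)+R(-v)=\Delta_vg(x)$. Since $f(\pm(1,1))=g(x\pm v)$, we have
\begin{equation}\label{eq:al}
a(f)=g(x)+\tfrac12d,\qquad|\ell(f)-P|\le\tfrac12d .
\end{equation}
By \eqref{eq:inv}, we can write $b_\pm(u_i)=\pi_i^\pm v_i$ with $\pi_i^\pm\ge0$ and $(\pi_i^+)^2+(\pi_i^-)^2\le4\theta^2$.

Fix one of the two signs, drop it from the notation, and let $X=(\pm\theta,\mp\theta)$ be the corresponding point. Put $c=\sum\mu_i\pi_i$ and $V=\sum\mu_i(\pi_i-c)^2$. From $0\le\pi_i\le2\theta$ we obtain
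\begin{equation}\label{eq:var}
0\le c\le2\theta,\qquad V\le c(2\theta-c)\le\theta^2 .
\end{equation}
The numbers $\zeta_i=4(\pi_i-c)$ satisfy $|\zeta_i|\le1/r$, so $(O_r)$ gives $R(\zeta v)\le d+16rPV$. Moreover,
\[
u_i(X)\le x_i+(\pi_i-\theta)v_i=x_i+(c-\theta)v_i+\tfrac14\zeta_iv_i .
\]
We have $p\cdot(\zeta v)=0$, and convexity gives $R((c-\theta)v+\frac14\zeta v)\le\theta d+\frac14R(\zeta v)$. Since $g$ is non-decreasing, it follows that
\[
f(X)\le g(x)+P\kappa+(\theta+\tfrac14)d,\qquad\text{where }\kappa:=c-\theta+\frac V{4\theta}.
\]
By \eqref{eq:var}, $|\kappa|\le2\theta$. Hence \eqref{eq:al} yields
\[
f(X)-a(f)\le\ell(f)\kappa+(2\theta-\tfrac14)d\le\ell(f)\kappa ,
\]
and so $b(f)\le\ell(f)(c+\frac V{4\theta})$. By \eqref{eq:var} again, $\frac V{16\theta^2}\le1-\frac c{2\theta}$. Therefore
\[
\Bigl(c+\frac V{4\theta}\Bigr)^2=c^2+V\Bigl(\frac c{2\theta}+\frac V{16\theta^2}\Bigr)\le c^2+V=\sum_i\mu_i\pi_i^2 .
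\]
The vector $\mu$ is the same for both signs. Adding the two estimates gives $b_+(f)^2+b_-(f)^2\le4\theta^2\ell(f)^2$.

(iii) Let $\delta$ be the uniform distance on $[-1,1]^2$. The number $a(u)-\theta\ell(u)$ is a convex combination of $u(1,1)$ and $u(-1,-1)$, and it is at most $-\theta+\delta$. Thus $b_\pm(u)\ge2\theta-2\delta$, while $\ell(u)\le1+\delta$. Now \eqref{eq:inv} gives $\sqrt2(\theta-\delta)\le\theta(1+\delta)$, which implies $\delta\ge\theta/4$.
\end{proof}

We transfer this to the isotropic energy
\[
F_*(\varepsilon):=-\lambda_{\min}(\cof\varepsilon)=\max_{|e|=1}\,(-e\otimes e):\cof\varepsilon ,
\]
which belongs to $\cK$. The use of positive diagonal cofactors follows \cite[Example~3.2]{Gammer}. The conclusion here concerns the energy itself on a fixed ball, rather than its representers.

\begin{Proposition}\label{prop:lower}
If all $g\in\cG$ satisfy $(O_r)$, then every output $\cF$ satisfies $\max_\B|F_*-\cF|\ge2^{-14}/r$.
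\end{Proposition}

\begin{proof}
Let $\delta$ be this maximum and put $G(\xi,\eta)=36\,\Flift(\xi/6,\eta/36)$. Since $F_*$ is homogeneous of degree two, $|G\circ T-F_*|\le36\delta$ on $6\B$. Define
\[
\eta(s,t)=\diag(2-s,2-t,3),\qquad u(s,t)=G(0,\eta(s,t))+2 .
\]
Admissible functions are non-decreasing in $(s,t)$ on this slice. Induction over the layers and Lemma~\ref{lem:invariant}(i),(ii) therefore show that $u\in\mathcal C_r$.

For $(s,t)\in[-1,1]^2$, let $\eta=\eta(s,t)$ and $\varepsilon=\sqrt{\det\eta}\,\eta^{-1}$. This matrix is diagonal with entries in $(0,3]$. It satisfies $\cof\varepsilon=\eta$ and $F_*(\pm\varepsilon)=\max\{s,t\}-2$. Consider the convex combinations
\[
(0,\eta)=\tfrac12T(\varepsilon)+\tfrac12T(-\varepsilon),\qquad
T(\varepsilon/2)=\tfrac14(0,\eta)+\tfrac14\sum_{i=1}^3T(2\varepsilon_{ii}\,e_i\otimes e_i).
\]
All arguments of $T$ lie in $6\B$, and $F_*$ vanishes on matrices of rank one. By convexity of $G$, the first identity gives $G(0,\eta)\le F_*(\varepsilon)+36\delta$, and the second gives $G(0,\eta)\ge F_*(\varepsilon)-7\cdot36\delta$. Lemma~\ref{lem:invariant}(iii) now yields $252\,\delta\ge1/(64r)$.
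\end{proof}

\subsection{Amplification for activations of large index}

We next show that one violation of $(O_r)$ suffices to compute maxima with an error of about $1/r$. First we extract a unit that nearly dominates two different averages of its inputs and hardly exceeds their maximum. The two averages may be very close. What matters is that the errors are much smaller than the squared Hellinger distance of their weights.

\begin{Lemma}\label{lem:unit}
Suppose that $g$ violates $(O_r)$ for some $r\ge240$. Then there are $x\in\R^m$, $v\ge0$, $P>0$, $H\in(0,3)$ and probability vectors $\mu,\nu$ such that $\sum_i\sqrt{\mu_i\nu_i}\le1-H/3$ and such that $M(u):=(g(x+uv)-g(x))/P$ satisfies
\begin{equation}\label{eq:unit}
\max\{\mu\cdot u,\nu\cdot u\}-\frac{40H}r\le M(u)\le\max_iu_i+\frac{40H}r\qquad\text{on }[-1,1]^m .
\end{equation}
\end{Lemma}

\begin{proof}
Let $x,p,v,\zeta$ violate $(O_r)$ and put $P=p\cdot v$. If $P=0$, then $g(x-v)\ge g(x)$, and therefore
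\[
\Delta_{\zeta v}g(x)\le2\bigl(g(x+v/r)-g(x)\bigr)\le g(x+v)-g(x)\le\Delta_vg(x).
\]
This contradicts the violation, so $P>0$. Put
\[
\mu_i=\frac{p_iv_i}P,\quad R(u)=M(u)-\mu\cdot u\ge0,\quad d=R(\one)+R(-\one),\quad V=\sum_i\mu_i\zeta_i^2 .
\]
Replacing $\zeta$ by $-\zeta$ if necessary, we have $2R(\zeta)>d+rV$.

Choose $q\in\partial M(\zeta)$, so that $q\ge0$, and let $S=(q-\mu)\cdot\zeta$ and $Q=\sum q_i$. The subgradient inequality reads $M(u)\ge q\cdot u+R(\zeta)-S$. At $u=0$ it gives $S\ge R(\zeta)>0$. Consequently,
\[
d\le2S,\qquad V\le2S/r,\qquad M(u)\ge q\cdot u-S,\qquad|Q-1|\le3S,
\]
where the last bound follows by taking $u=\pm\one$.

Let $\delta_i=\sqrt{q_i}-\sqrt{\mu_i}$ and $H=\sum\delta_i^2$. The inequalities of Cauchy--Schwarz and Young give
\[
S=\sum_i(\delta_i^2+2\delta_i\sqrt{\mu_i})\zeta_i\le\frac Hr+2\sqrt{\frac{2HS}r}\le\frac{5H}r+\frac S2 .
\]
Thus $0<S\le10H/r$ and $|Q-1|\le H/8$. Since $H\le1+Q\le2+H/8$, we get $H<3$ and $|Q-1|<3/8$. For $\nu=q/Q$, the bound $(\sqrt Q-1)^2\le|Q-1|$ yields
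\[
1-\sum_i\sqrt{\mu_i\nu_i}=\frac{H-(\sqrt Q-1)^2}{2\sqrt Q}\ge\frac H3 .
\]
Finally, let $u\in[-1,1]^m$ and $t=\max_iu_i$. Then $M(u)\ge\mu\cdot u$, $M(u)\ge\nu\cdot u-4S$ and $M(u)\le M(t\one)\le t+d$. This proves \eqref{eq:unit}.
\end{proof}

Iterating a weak monotone gate in a tree is a classical device in circuit complexity, see \cite{Valiant}. We combine it with Shannon's random coding argument in its Bhattacharyya form, see \cite{Gallager}.

\begin{Lemma}\label{lem:amplify}
In the setting of Lemma~\ref{lem:unit}, let $N\ge1$ and assume that $\omega:=300\log(N^2r)/r\le\frac12$. There is a complete $m$-ary tree, with $M$ at each inner vertex and one of the variables $t_1,\dots,t_N$ at each leaf, whose value $\Phi$ satisfies
\[
|\Phi(t)-\max_jt_j|\le\omega\qquad\text{for all }t\in[-\tfrac12,\tfrac12]^N .
\]
\end{Lemma}

\begin{proof}
Let the height be $n=\lceil6\log(N^2r)/H\rceil$ and put $\gamma=40H/r$. Then $n\gamma+1/r\le\omega$. We identify the leaves with the words $w\in\{1,\dots,m\}^n$.

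Choose product measures $P_1,\dots,P_N$ on the leaves at random, taking each of their $Nn$ factors independently to be $\mu$ or $\nu$ with equal probability. For $j\ne k$,
\[
\mathbb E\sum_w\sqrt{P_j(w)P_k(w)}=\Bigl(\frac12+\frac12\sum_i\sqrt{\mu_i\nu_i}\Bigr)^n\le e^{-nH/6}\le\frac1{N^2r}.
\]
We can therefore fix a choice with $\sum_{j\ne k}\sum_w\sqrt{P_j(w)P_k(w)}\le1/r$. Label the leaf $w$ with $t_{k(w)}$, where $k(w)$ maximizes $P_k(w)$. Since $P_j(w)\le\sqrt{P_j(w)P_{k(w)}(w)}$, we have
\[
P_j(\{w:k(w)\ne j\})\le1/r\qquad\text{for every }j .
\]
By \eqref{eq:unit} and induction, all values at height $i$ above the leaves lie in the interval $[\min_jt_j-i\gamma,\max_jt_j+i\gamma]\subset[-1,1]$. In particular, $\Phi(t)\le\max_jt_j+\omega$. For fixed $j$, apply on each level the lower bound in \eqref{eq:unit} that belongs to the corresponding factor of $P_j$. This gives
\[
\Phi(t)\ge\sum_wP_j(w)\,t_{k(w)}-n\gamma\ge t_j-\frac1r-n\gamma\ge t_j-\omega .\qedhere
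\]
\end{proof}

\subsection{Universality and size of SPCNNs}

\begin{Theorem}[Characterization of universality in 3d]\label{thm:main}
For a nonempty set $\cG$ of activations with index $\rho=\rho(\cG)$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every symmetric polyconvex $F\colon\Sym\to\R$, every compact set $U$ and every $\tau>0$, there is an SPCNN with activations in $\cG$ such that $\sup_U|F-\cF|\le\tau$.
\item[(ii)] The same holds for the single energy $F=F_*$ and $U=\B$.
\item[(iii)] $\rho=\infty$.
\end{enumerate}
If $\rho<\infty$, then, with an absolute constant $C$,
\[
\frac{2^{-14}}\rho\le E(\cG)\le C\,\frac{\log(2\rho)}\rho .
\]
\end{Theorem}

\begin{proof}
Clearly (i) implies (ii). If $\rho<\infty$, Proposition~\ref{prop:lower} applies to all $r>\rho$. This proves the lower bound and shows that (ii) implies (iii).

Let $r_0\ge240$ be a large absolute constant, let $r_0\le r<\rho$, and let $F\in\cK$. Some $g\in\cG$ violates $(O_r)$. By Lemma~\ref{lem:support}, $F$ is within $1/r$ of $\max_{j\le N}f_{\varepsilon_j}$ on $\B$, with $N\le Cr^3$. For $r_0$ large enough, Lemma~\ref{lem:amplify} applies. Consider
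\[
\Flift=2\,\Phi\bigl(\tfrac12L_{\varepsilon_1},\dots,\tfrac12L_{\varepsilon_N}\bigr).
\]
This is an SPCNN with activation $g$. Indeed, the levels of the tree are its layers, the preactivations $x_i+\frac12v_iL_{\varepsilon_j}$ of the first layer are admissible, and the weights $v_i/P$ and $2/P$ are nonnegative. Its error on $\B$ is at most $1/r+2\omega$. Hence $E(\cG)\le C\log r/r$.

Letting $r\uparrow\rho$ shows that (iii) implies (i), and it proves the upper bound for $\rho>r_0$. For $\rho\le r_0$, use the zero network, which gives $E(\cG)\le1$.
\end{proof}

\begin{Remark}
A finite set of activations is thus universal only if one of its members is. The criterion also holds for isotropic energies and the 3d isotropic architecture of \cite{Gammer}, which uses diagonal inputs and averages over permutations. For sufficiency, restrict a network to diagonal matrices and average. For necessity, note that $F_*$ is isotropic and that the proof of Proposition~\ref{prop:lower} only involves diagonal matrices.
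\end{Remark}

The trees above can be very large. Under the following condition, which is verified for many activations in Section~\ref{sec:examples}, far smaller networks exist.

\begin{Definition}
An activation $g$ has a \emph{corner} if, for some $0\le a<b\le1$, the function
\[
\Gamma(s,t)=\max\{as+(1-a)t,\ bs+(1-b)t\}
\]
is a locally uniform limit of functions $w\,g(x+sv+tv')+c$ with $w\ge0$, $v,v'\ge0$, $x\in\R^m$ and $c\in\R$.
\end{Definition}

For the lower bound on the size, we must show that large or very precise weights do not help. We write the network as a linear program, as in \cite{Amos,HL}, and then normalize and round it. This strategy is due to Rothvo\ss{} \cite{Rothvoss} for extended formulations. The normalization below preserves the sparsity of the network. Piecewise affine functions are understood to have finitely many pieces.

\begin{Lemma}\label{lem:entropy}
There is a closed ball $B\subset\Sym\times\Sym$ centered at $0$ with the following property. Let $g$ be a piecewise affine activation, $W\ge2$ and $0<\tau\le1$. Then there is a set of at most $(W/\tau)^{C_gW}$ functions such that, for every SPCNN with activation $g$, size at most $W$ and $\max_\B|\cF|\le2$, one of them is within $\tau$ of $\Flift$ on $B$.
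\end{Lemma}

\begin{proof}
\emph{Step 1: bounds in the lifted space.} Suppose that $\alpha:\varepsilon+\beta:\cof\varepsilon\ge0$ on $\B$. Differentiating at $0$ gives $\alpha=0$. Since all matrices $\pm e\otimes e$ are cofactors of symmetric matrices, also $\beta=0$. Hence the convex hull of $T(\B)$ contains a ball $2B$ centered at $0$. On it, $\Flift\le2$ and $\Flift(0)\ge-2$, so $|\Flift|\le6$ by convexity. The subgradients of $\Flift$ on $B$ are thus bounded by an absolute constant. It follows that
\begin{equation}\label{eq:C0}
0\le\Flift-A\le C_0\quad\text{on }B
\end{equation}
for every affine minorant $A$ that touches $\Flift$ in $B$, with $C_0$ absolute.

\emph{Step 2: freezing the network.} Let $g$ have $K$ pieces. Delete the hidden values that have no nonzero outgoing weight. Number the others layer by layer, followed by $\Flift$, as $y_1,\dots,y_n$. Then $n\le W+1$ and, with $z=(\xi,\eta)$,
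\[
y_i(z)=\max_{k\le K}\Bigl(\sum_{j<i}w_{ikj}\,y_j(z)+L_{ik}(z)\Bigr).
\]
Here the $L_{ik}$ are affine, $w_{ikj}\ge0$, and at most $KW$ of the $w_{ikj}$ are nonzero. For $Y\in\R^n$ let $s_{ik}(Y,z)=Y_i-\sum_jw_{ikj}Y_j-L_{ik}(z)$.

For $z'\in B$, fix in each maximum an index $k(i)$ that attains it at $z'$. The recursion with these indices computes affine functions $\bar y_i\le y_i$, with equality at $z'$. Let $I_i$ be the sum, over all paths from $i$ to $n$ in this recursion, of the products of the weights, with $I_n=1$. Put $\lambda_{ik}=I_i$ for $k=k(i)$ and $\lambda_{ik}=0$ otherwise. Then $I_j=\sum_{i,k}\lambda_{ik}w_{ikj}$ for $j<n$, and hence
\begin{equation}\label{eq:dual}
\sum_{i,k}\lambda_{ik}\,s_{ik}(Y,z)=Y_n-\bar y_n(z)\qquad\text{for all }Y,z .
\end{equation}
For $z\in B$ we obtain
\begin{equation}\label{eq:influence}
0\le\lambda_{ik}\,s_{ik}(y(z),z)\le C_0,\qquad0\le I_j\bigl(y_j(z)-\bar y_j(z)\bigr)\le C_0 .
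\end{equation}
The first bound follows from \eqref{eq:C0} and \eqref{eq:dual}, since all summands are nonnegative. For the second, iterate $y_i-\bar y_i\ge\sum_jw_{ik(i)j}(y_j-\bar y_j)$ to get $y_n-\bar y_n\ge I_j(y_j-\bar y_j)$, and use \eqref{eq:C0}.

\emph{Step 3: normalization.} Let $\Lambda_{ik}$ and $J_i$ be the largest of the finitely many values that $\lambda_{ik}$ and $I_i$ take for $z'\in B$. Let $A_i$ be the function $\bar y_i$ for a point $z'$ with $I_i=J_i$. Then
\begin{equation}\label{eq:Lambda}
\Lambda_{ik}\le J_i,\qquad\Lambda_{ik}w_{ikj}\le J_j .
\end{equation}
For $z\in B$, identity \eqref{eq:dual} with $z'=z$ shows that
\[
Y_n+\sum_{i,k}\bigl(-\Lambda_{ik}s_{ik}(Y,z)\bigr)_+\ge\Flift(z)\qquad\text{for all }Y ,
\]
and equality holds at $Y=y(z)$. By \eqref{eq:Lambda}, variables $Y_j$ with $J_j=0$ do not occur on the left. For the others we substitute $t_j=J_j(Y_j-A_j(z))$. By \eqref{eq:influence}, the minimizer $y(z)$ has $t_j\in[0,C_0]$. Therefore, on $B$,
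\[
\Flift(z)=A_n(z)+\min_{t\in[0,C_0]^n}\Bigl\{t_n+\sum_{i,k}\Bigl(\sum_jc_{ikj}t_j+\tilde L_{ik}(z)\Bigr)_+\Bigr\}
\]
with affine $\tilde L_{ik}$. At most $K(2W+1)$ of the $c_{ikj}$ are nonzero, and $|c_{ikj}|\le1$ by \eqref{eq:Lambda}. Evaluating the inner brackets at the minimizer and using \eqref{eq:influence} gives $|\tilde L_{ik}|\le C_0(n+1)$ on $B$. Also $|A_n|\le C_0+6$ on $B$.

\emph{Step 4: rounding.} The last formula has at most $CW$ nonzero coefficients, each of modulus at most $CW$, where $C$ depends only on $K$. Rounding them to multiples of $\tau/(C'W)$, with $C'$ large, changes the function by at most $\tau$ on $B$. There are at most $W^{CW}$ choices for $n$ and the positions of the coefficients, and at most $(CW^2/\tau)^{CW}$ choices for the rounded values.
\end{proof}

\begin{Theorem}[Size of SPCNNs]\label{thm:size}
Let $g$ be an activation.
\begin{enumerate}
\item[(i)] If $g$ has a corner, then for all $F\in\cK$ and $0<\tau\le\frac12$ there is an SPCNN with activation $g$, size at most $C_g\tau^{-3}$ and depth at most $C_g\log^2(1/\tau)$ such that $\max_\B|F-\cF|\le\tau$.
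\item[(ii)] If $g$ is piecewise affine, then for all sufficiently small $\tau$ there is $F\in\cK$ such that every SPCNN with activation $g$ and $\max_\B|F-\cF|\le\tau$ has size at least $c_g\tau^{-3}/\log(1/\tau)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) We first build the network from copies of $\Gamma$. For $j\ge1$ let $n=\lceil2j/(b-a)^2\rceil$. For $0\le i\le n$, put $u_{n,i}=s$ if $i\ge n(a+b)/2$ and $u_{n,i}=t$ otherwise. Define
\[
u_{k,i}=\Gamma(u_{k+1,i+1},u_{k+1,i})\quad(0\le i\le k<n),\qquad\Gamma_j(s,t)=u_{0,0}.
\]
Using the same branch of $\Gamma$ throughout gives $\Gamma_j(s,t)\ge\mathbb E\,u_{n,Z}$, where $Z$ is binomial with parameters $(n,a)$ or $(n,b)$. By Hoeffding's inequality, a deviation of $Z$ from its mean by at least $n(b-a)/2$ in a given direction has probability at most $e^{-n(b-a)^2/2}\le2^{-j}$. Thus
\begin{equation}\label{eq:gate}
\min\{s,t\}\le\max\{s,t\}-2^{-j}|s-t|\le\Gamma_j(s,t)\le\max\{s,t\}.
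\end{equation}
The gate $\Gamma_j$ has depth $\mathcal O(j)$ and contains $\mathcal O(j^2)$ copies of $\Gamma$.

Identify $\Sym$ isometrically with $\R^6$ and take $y$ from Lemma~\ref{lem:support}. Bisect $[-5,5]^6$ recursively $6J$ times, cycling through the coordinates. This gives a binary tree with $2^{6J-j}$ boxes at height $j$, each of diameter at most $C2^{j/6-J}$. Discard the boxes that miss $y(\B)$. To each remaining leaf assign a function $f_\varepsilon$ with $y(\varepsilon)$ in that leaf. To a box at height $j\ge1$ assign $\Gamma_j$ applied to the functions of its children, using the same child twice if there is only one.

Fix $\varepsilon'\in\B$ and follow a chain of boxes containing $y(\varepsilon')$ from a leaf to the root. By Lemma~\ref{lem:support}, all leaves below the box at height $j$ have values at $\varepsilon'$ in
\[
[F(\varepsilon')-C2^{j/3-2J},\,F(\varepsilon')].
\]
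By \eqref{eq:gate}, so do the children of this box. The step from height $j-1$ to height $j$ therefore lowers the value by at most $C2^{-j}2^{j/3-2J}$. Summing over $j$, the error at the root is at most $C4^{-J}$.

Choose the least $J\ge1$ for which this is at most $\tau/2$. The number of copies of $\Gamma$ is at most $C\sum_jj^22^{6J-j}\le C\tau^{-3}$, and the depth is at most $CJ^2$. Each copy reads two values from the preceding layer. Now replace $\Gamma$ by a function $w\,g(x+sv+tv')+c$ so close to it that the output changes by at most $\tau/2$ on $\B$. Absorbing $w$ and $c$ into the next layer gives an SPCNN with $\mathcal O(m)$ parameters per copy.

(ii) We use the standard packing of convex functions, cf.~\cite{Bronshtein}. Fix a ball $U\subset\B$ centered at $0$ with $T(U)\subset B$, and a smooth $\varphi$ supported in $\B$ with $\varphi(0)=1$. Let $h=\kappa\sqrt\tau$, and choose $N\ge c\tau^{-3}$ disjoint balls of radius $h$ in $U$, with centers $\varepsilon_j$. For $\chi\in\{0,1\}^N$ put
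\[
F_\chi(\varepsilon)=\tfrac18|\varepsilon|^2+5\tau\sum_j\chi_j\,\varphi\Bigl(\frac{\varepsilon-\varepsilon_j}h\Bigr).
\]
If the constant $\kappa$ is large, these functions are convex. For small $\tau$, their tangent planes show that they lie in $\cK$. Any two of them differ by $5\tau$ at some point of $U$.

Suppose that each $F_\chi$ is approximated within $\tau$ by a network of size at most $W$, where $W\ge2$. Then Lemma~\ref{lem:entropy} assigns distinct functions to these networks. Hence $C_gW\log(W/\tau)\ge c\tau^{-3}$, which gives the claim.
\end{proof}

\section{Applications and extensions}

\subsection{Stresses and tangent moduli}

Newton's method for a boundary value problem uses second derivatives of the energy. Convergence of first derivatives is shown in \cite[Sec.~4.1]{Gammer}. The same activations that are universal for energies are in fact universal for derivatives of every order, provided they are smooth enough.

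\begin{Proposition}
Let $\rho(\cG)=\infty$ and let all activations in $\cG$ be of class $C^k$. Then every symmetric polyconvex $F\in C^k(\Sym)$ can be approximated by outputs, together with all derivatives up to order $k$, uniformly on any compact set $U$.
\end{Proposition}

\begin{proof}
The difference $\cof(\varepsilon-h)-\cof\varepsilon$ is affine in $\varepsilon$. A translate of an output $\cF$ is therefore an output with the same layers. Placing copies in parallel shows that $\sum_jw_j\cF(\cdot-h_j)$ is an output whenever $w_j\ge0$.

Choose a mollifier $\phi\ge0$ such that $F*\phi$ is close to $F$ in $C^k(U)$. By Theorem~\ref{thm:main}, there is an output $\cF$ so close to $F$ on $U-\operatorname{supp}\phi$ that $\cF*\phi$ is close to $F*\phi$ in $C^k(U)$. Since $\cF\in C^k$, the Riemann sums of $\cF*\phi$ converge in $C^k(U)$, and they are outputs.
\end{proof}

\subsection{Scalar activations in two dimensions}

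No scalar activation is universal in three dimensions. In two dimensions, the cofactor is replaced by the determinant, which enters with nonpositive weights, and ReLU is universal \cite[Remark~3.3]{Gammer}. Likewise, ICNNs, whose affine inputs are unrestricted, approximate all convex functions on compact sets if the activation is ReLU \cite{Chen}. In both settings the universal scalar activations have the following description.

\begin{Proposition}\label{prop:scalar}
Let $\sigma\colon\R\to\R$ be an activation with right derivative $\sigma'$. The 2d SPCNNs with activation $\sigma$ are universal if and only if there is no $K\ge1$ such that
\begin{equation}\label{eq:doubling}
\sigma'(x)-\sigma'(x-h)\le K\bigl(\sigma'(x+h)-\sigma'(x)\bigr)\qquad\text{for all }x\in\R,\ h>0 .
\end{equation}
The same holds for ICNNs and convex functions in every dimension.
\end{Proposition}

\begin{proof}
Write $D_x(h)=\sigma'(x+h)-\sigma'(x)$ and $R_x(h)=\sigma(x+h)-\sigma(x)-\sigma'(x)h$.

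Assume \eqref{eq:doubling}. Applied at $x+h$, it gives $D_x(2h)\ge(1+1/K)D_x(h)$. For $|h|\le\theta v$ we have $R_x(h)\le K\theta vD_x(\theta v)$, whereas $R_x(v)\ge\frac v2D_x(v/2)$. There is thus a small $\theta\in(0,1)$, depending only on $K$, such that
\[
R_x(h)\le\tfrac\theta4R_x(v)\qquad\text{whenever }|h|\le\theta v .
\]
Let $u\colon\R\to\R$ be convex, $x=u(0)$ and $v=\max\{u(1),u(-1)\}-x$. Then $|u(\pm\theta)-x|\le\theta v$, and for every $h$,
\[
\Delta_h(\sigma\circ u)(0)=\sigma'(x)\Delta_hu(0)+R_x(u(h)-x)+R_x(u(-h)-x).
\]
Hence the inequality $\Delta_\theta u(0)\le\frac\theta2\Delta_1u(0)$ passes from $u$ to $\sigma\circ u$. It holds for affine functions and is preserved by nonnegative combinations. Every output therefore satisfies it on the line $\R\,e_1\otimes e_1$, where the determinant vanishes. The convex energy $|\varepsilon_{11}|$ violates it and cannot be approximated. For ICNNs, use a coordinate axis.

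Assume now that \eqref{eq:doubling} fails for every $K$, and let $\theta\in(0,1)$. We claim that $R_x(v)<\theta R_x(-\theta v)$ for some $x$ and $v>0$. Otherwise, for all $x$ and $v$,
\[
\tfrac{\theta v}2\bigl(\sigma'(x)-\sigma'(x-\tfrac{\theta v}2)\bigr)\le R_x(-\theta v)\le\tfrac v\theta D_x(v).
\]
Extending an interval to the left by the fraction $\theta/2$ of its length would then multiply the increment of $\sigma'$ by at most $1+2/\theta^2$. Finitely many such steps would give \eqref{eq:doubling}, which proves the claim.

For such $x$ and $v$, put $\phi(t)=R_x(tv)/R_x(-\theta v)$. Then $\phi\ge0$, $\phi\ge1$ on $(-\infty,-\theta]$, and $\phi(t)\le\theta t$ on $[0,1]$. For large $n$, the function $\psi(t)=t+\phi(t)/n$ is a nonnegative combination of $t$ and $\sigma(x+tv)$, plus a constant. In particular, it is non-decreasing, and $\psi(0)=0$. Its $n$-th iterate maps $[-1,0]$ into $[-\theta,0]$ and lies between $t$ and $e^\theta t$ on $[0,1/e]$.

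The summand $t$ is a locally uniform limit of $(\sigma(x_0+\lambda t)-\sigma(x_0))/(\lambda\sigma'(x_0))$ as $\lambda\downarrow0$, where $x_0$ is a point of differentiability with $\sigma'(x_0)>0$. Letting $\theta\to0$ and rescaling, we see that ReLU is a locally uniform limit of $\sigma$-networks with nonnegative weights. Substituting these into ReLU networks proves universality.
\end{proof}

For example, $e^x$ and $(x_+)^2$ satisfy \eqref{eq:doubling} with $K=1$ and are not universal at any depth. Every non-affine Lipschitz activation is universal in these two settings, since \eqref{eq:doubling} would force $\sigma'$ to be unbounded.

\section{Examples}\label{sec:examples}

We return to three dimensions and begin with two classes of activations that have a corner.

\begin{Example}[Piecewise affine activations]
\emph{A piecewise affine activation is universal if and only if it is not supermodular. In that case, both parts of Theorem~\ref{thm:size} apply.}

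Let $p,q$ be the gradients on the two sides of a facet. Suppose that $p_i>q_i$ and $p_j<q_j$ for some facet and some $i,j$. Put $v=e_i/(p_i-q_i)$ and $v'=e_j/(q_j-p_j)$. Then $\kappa:=p\cdot(v+v')=q\cdot(v+v')>0$. At a relative interior point $x$ of the facet,
\[
\frac{g(x+\lambda sv+\lambda tv')-g(x)}{\lambda\kappa}\to\Gamma(s,t)\qquad(\lambda\downarrow0),
\]
with $a=q\cdot v/\kappa$ and $b=p\cdot v/\kappa$. So $g$ has a corner. If there is no such facet, all matrices $(p-q)\otimes(p-q)$ have nonnegative entries. The same then holds for the distributional Hessian of $g$. Hence $g$ is supermodular and $\rho(g)=1$.

In particular, $(1-\delta)\frac{x_1+x_2}2+\delta\max\{x_1,x_2\}$ is universal with size $\mathcal O(\tau^{-3})$ for every $\delta\in(0,1]$.
\end{Example}

\begin{Example}[Activations commuting with shifts]
\emph{Every non-affine activation with $g(x+t\one)=g(x)+t$ has a corner.}

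Its subgradients $p$ are probability vectors, and some coordinate $p_i$ is not constant. As $\lambda\to\infty$, the functions $g(\lambda h)/\lambda$ converge locally uniformly to $\sup_pp\cdot h$. For $h=se_i+t(\one-e_i)$, this limit is $\Gamma$ with $a=\inf p_i$ and $b=\sup p_i$. The class contains LogSumExp with any fixed parameter, as well as its non-affine convex combinations with the mean.
\end{Example}

To bound the index from above, it suffices to test coordinate directions. Suppose that
\begin{equation}\label{eq:coordinate}
\Delta_{he_i}g(x)\le\Delta_vg(x)+r\,p_i\frac{h^2}{v_i}
\end{equation}
for all $x$, $p\in\partial g(x)$, $v\in(0,\infty)^m$, all $i$, and $0\le h\le v_i/r$. Since $\zeta v$ is the average of the vectors $m\zeta_iv_ie_i$, convexity and continuity in $v$ give $\rho(g)\le mr$.

\begin{Example}[$\ell^q$-pooling]
\emph{For $1<q<\infty$, the activation $g(x)=\|x_+\|_q$ on $\R^2$ satisfies $q/128\le\rho(g)\le8q$. It is therefore not universal, although $g(1,1)+g(0,0)<g(1,0)+g(0,1)$.}

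The function $g(s+1,t+1)-1$ is within $2(2^{1/q}-1)\le2/q$ of the maximum on $[-1,1]^2$. Lemma~\ref{lem:invariant} gives the lower bound.

For the upper bound, we verify \eqref{eq:coordinate} with $r=4q$. If $x_i<v_i/2$, then $(x+v)_++(x-v)_+\ge2(x+\frac14v_ie_i)_+$. The triangle inequality yields
\[
\Delta_vg(x)\ge2\bigl(g(x+\tfrac14v_ie_i)-g(x)\bigr)\ge\Delta_{he_i}g(x).
\]
If $x_i\ge v_i/2$, we use $\partial_ig=(x_i/g)^{q-1}$ and the monotonicity of $g$. For $0\le t\le h$ and $s=t/x_i\le1/(2q)$,
\[
\partial_ig(x+te_i)-\partial_ig(x-te_i)\le p_i\bigl((1+s)^q-(1-s)^q\bigr)\le4qp_is .
\]
Integration over $t$ gives $\Delta_{he_i}g(x)\le4qp_ih^2/v_i$.
\end{Example}

The last example is decided by the balance between the two terms on the right of $(O_r)$.

\begin{Example}[A threshold at $4/3$]
\emph{For $1<a\le2$, the $C^1$-activation}
\[
g(x)=e^{w(x)},\qquad w(x)=x_1+x_2+\tfrac12\bigl(1+|x_1-x_2|^a\bigr)^{1/a},
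\]
\emph{is universal if and only if $a<4/3$.}

The function $w$ is convex. Its partial derivatives lie in $[\frac12,\frac32]$ and are globally H\"older continuous with exponent $a-1$.

Let $a<4/3$, and take $x=0$, $v=(\lambda,\lambda)$ and $\zeta=(\sqrt\lambda,-\sqrt\lambda)$. As $\lambda\to0$, the left side of $(O_r)$ is of exact order $\lambda^{3a/2}$, while the right side is $\mathcal O(r\lambda^2)$. Hence $\rho(g)=\infty$.

Let $a\ge4/3$. We have $p_i\ge g(x)/2$ and, by convexity of $w$,
\[
\Delta_vg(x)\ge g(x+v)-g(x)-p\cdot v\ge g(x)\bigl(e^{v_i/2}-1-v_i/2\bigr)\ge g(x)\,v_i^2/8 .
\]
If $v_i\ge1$ and $r$ is a large constant, then
\[
\Delta_{he_i}g(x)\le g(x)\bigl(e^{3h/2}-1\bigr)\le\tfrac3r\,g(x)\bigl(e^{v_i/2}-1\bigr)\le\Delta_vg(x).
\]
If $v_i<1$, the H\"older bound gives $\Delta_{he_i}g(x)\le Cg(x)h^{4/3}$. For large $r$, Young's inequality yields
\[
Ch^{4/3}=C\,(v_i^2)^{1/3}\Bigl(\frac{h^2}{v_i}\Bigr)^{2/3}\le\frac{v_i^2}8+\frac r2\,\frac{h^2}{v_i}.
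\]
Thus \eqref{eq:coordinate} holds in both cases, and $\rho(g)<\infty$.
\end{Example}

\begin{thebibliography}{99}
\small
\bibitem{Amos} B.~Amos, L.~Xu, J.~Z.~Kolter. Input convex neural networks. \emph{Proc.\ ICML}, 2017.

\bibitem{Bakaev} E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman, A.~Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

\bibitem{Ball} J.~M.~Ball. Convexity conditions and existence theorems in nonlinear elasticity. \emph{Arch.\ Ration.\ Mech.\ Anal.} 63 (1977).

\bibitem{BKS} O.~Boussaid, C.~Kreisbeck, A.~Schl\"omerkemper. Characterizations of symmetric polyconvexity. \emph{Arch.\ Ration.\ Mech.\ Anal.} 234 (2019).

\bibitem{Bronshtein} E.~M.~Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math.\ J.} 17 (1976).

\bibitem{BI} E.~M.~Bronshtein, L.~D.~Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math.\ J.} 16 (1975).

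\bibitem{Chen} Y.~Chen, Y.~Shi, B.~Zhang. Optimal control via neural networks: a convex approach. \emph{Proc.\ ICLR}, 2019.

\bibitem{Dudley} R.~M.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J.\ Approx.\ Theory} 10 (1974).

\bibitem{Gallager} R.~G.~Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans.\ Inform.\ Theory} 11 (1965).

\bibitem{Gammer} F.~Gammer. Universal neural network approximation of symmetric polyconvex energies and envelopes. arXiv:2610.32598.

\bibitem{Geuken} G.-L.~Geuken, P.~Kurzeja, D.~Wiedemann, J.~Mosler. Input convex neural networks: universal approximation theorem and implementation for isotropic polyconvex hyperelastic energies. Preprint, 2025.

\bibitem{HL} C.~Hertrich, G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

\bibitem{Huang} C.-W.~Huang, R.~T.~Q.~Chen, C.~Tsirigotis, A.~Courville. Convex potential flows: universal probability distributions with optimal transport and convex optimization. \emph{Proc.\ ICLR}, 2021.

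\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus, S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993).

\bibitem{ParkKim} Y.~Park, Y.~Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325.

\bibitem{Rothvoss} T.~Rothvo\ss. Some 0/1 polytopes need exponential size extended formulations. \emph{Math.\ Program.} 142 (2013).

\bibitem{Schneider} M.~Schneider. Procrustes atoms: structure-preserving approximation of objective polyconvex hyperelasticity. arXiv:2612.12586.

\bibitem{Valiant} L.~G.~Valiant. Short monotone formulae for the majority function. \emph{J.\ Algorithms} 5 (1984).
\end{thebibliography}

\end{document}
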